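# Sharp Rates for the Probability of a Small Min-Max Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max majority of $n$ points in $\mathbb{R}^d$, counted in votes, is $n$ times one minus the depth of their deepest point. We study the probability that it is at most $(n+s)/2$ for a random sample. Fix $d\ge2$ and $s\ge0$, and let $n$ have the parity of $s$. The supremum of this probability, over all distributions that give no mass to hyperplanes, is shown to be

$$\left(\cos\frac{\pi}{\lfloor (s+1)/(d-1)\rfloor+2}+o(1)\right)^n .$$

No symmetry is assumed, and a single distribution attains the rate for every $s$. For $d\ge3$ and a bounded density that has all moments and is bounded below on some ball, the probability is much smaller. Its logarithm is asymptotic to $-\frac12[d-2-2\beta(d-1)]\,n\log n$ when $s=n^{\beta+o(1)}\to\infty$ and $\beta<(d-2)/(2d-2)$.

Keywords and phrases: half space depth; min-max majority; supermajority core; large deviations; discrepancy.

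## 1 INTRODUCTION

When voters lie on a line and each prefers nearer proposals, no challenger can win more than half the votes against the median (Hotelling, 1929). In $\mathbb{R}^d$ the proposal that holds out best is a point of greatest half space depth (Tukey, 1975; Donoho and Gasko, 1992). The largest vote that can be raised against it is the min-max majority (Caplin and Nalebuff, 1988). A rule requiring a quota of votes for change has a stable proposal exactly when the quota exceeds this number.

The statistical literature describes typical samples. Nolan (1999) proved that the deepest point is $\sqrt n$ consistent under angular symmetry and a condition on the marginal densities, and found its limit law in the plane. Bai and He (1999) and Massé (2002) treated higher dimensions, and Minsker and Shen (2024) give finite sample error bounds. Nolan also pointed out that the use of depth for confidence regions is complicated by its dependence on the shape of the distribution. An exception is the depth of a known center of symmetry in the plane, which Hodges (1955) reduced to a random walk in a strip.

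The social choice literature asks how close to simple majority a quota can be while a stable proposal survives. Plott (1967), Greenberg (1979), Banks (1995) and Saari (1997) study the dimensions in which stability is guaranteed, possible, or generically impossible. Liu, Luo and Zuo (2016) give related deterministic bounds on depth. Where stability is possible but not guaranteed, one wants its probability. Schofield and Tovey (1992) studied random electorates under supermajority rules, and Tovey (2010) showed that stability under simple majority in the plane quickly becomes improbable. We know of no sharp rate for the min-max majority beyond that planar case.

Here we find the best distribution-free exponential rate, for each fixed dimension and each fixed excess over one half. The distributions need only give no mass to hyperplanes. The rate is that of a random walk confined to a strip, and the dimension enters by dividing the width of the strip by $d-1$. For regular densities in three or more dimensions we also find the exact rate, on the scale $n\log n$, when the excess tends to infinity below a critical power of $n$. The results are stated in Section 2, discussed in Section 3 and proved in Section 4.

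## 2 RESULTS

Let $X_1,\dots,X_n$ be independent with distribution $P$ on $\mathbb{R}^d$, and let $P_n$ be their empirical measure. The sample depth of $t$ is $D_n(t)=\inf_u P_n\{x:u'x\ge u't\}$, where $u$ ranges over unit vectors.

**1 DEFINITION.** The *opposition* to $t$ is

$$O_n(t)=\max_u\#\{i:u'(X_i-t)>0\}=n(1-D_n(t)).$$

The *margin* against $t$ is $S_n(t)=2O_n(t)-n$, and the *min-max margin* is $S_n=\min_tS_n(t)$.

Margins have the parity of $n$. The event $S_n\le s$ says that some proposal cannot be opposed by more than $(n+s)/2$ voters.

**2 DEFINITION.** A distribution is *diffuse* if it gives mass zero to every hyperplane.

Put $c_j=\cos(\pi/(j+2))$ for $j\ge0$. Let $P_*$ be the law of $\lambda(1,\theta,\dots,\theta^{d-1})$, where $\lambda$ and $\theta$ are independent and uniform on $[-1,1]$. This law is diffuse and symmetric about the origin.

**1 THEOREM.** Fix integers $d\ge2$ and $s\ge0$, and let $n\to\infty$ with $n\equiv s \pmod 2$. With suprema taken over all diffuse $P$,

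(a) $\displaystyle\ \sup_P\,\mathbb{P}\{S_n\le s\}^{1/n}\to c_j$, where $j=\lfloor(s+1)/(d-1)\rfloor$;

(b) $\displaystyle\ \sup_P\,\mathbb{P}\{S_n(0)\le s\}^{1/n}\to c_j$, where $j=\lfloor s/(d-1)\rfloor$.

Both limits also hold for the single distribution $P_*$.

**2 THEOREM.** Let $d\ge3$. Suppose that $P$ has finite moments of all orders and a bounded density that is bounded away from zero on some ball. If $s_n\to\infty$ and $\log s_n/\log n\to\beta<(d-2)/(2d-2)$, then

$$\frac{\log\mathbb{P}\{S_n\le s_n\}}{n\log n}\ \to\ -\frac{d-2-2\beta(d-1)}{2}.$$

The upper bounds in Theorem 1 come from an inequality for finite configurations. Say that $x_1,\dots,x_N\in\mathbb{R}^{m+1}$ are in *general position* if any $m+1$ of them are linearly independent. A *half space set* is a set $H=\{i:u'x_i>0\}$, with $u$ orthogonal to no $x_i$. For $\omega\in\{0,1\}^N$ write $\omega(H)=\sum_{i\in H}\omega_i$. Let $\mu_p$ be the law of independent Bernoulli($p$) coordinates.

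**1 PROPOSITION.** Fix $m\ge1$, $j\ge0$ and $0<p\le1/2$, and put

$$w=m(j+1)-1,\qquad \rho=\sqrt{1-2p(1-p)(1-c_j)}.$$

For each $\rho_0>\rho$ the following holds for all large $N$. If $x_1,\dots,x_N\in\mathbb{R}^{m+1}$ are in general position, and $\mathcal F\subset\{0,1\}^N$ satisfies

$$|\omega(H)-\tilde\omega(H)|\le w\quad\text{for all }\omega,\tilde\omega\in\mathcal F\text{ and all half space sets }H,\tag{1}$$

then $\mu_p(\mathcal F)\le\rho_0^N$.

## 3 DISCUSSION

(i) In the plane, the rates in Theorem 1(a) for $s=0,1,2$ are $1/2$, $1/\sqrt2$ and $(1+\sqrt5)/4$. The first case is the one considered by Tovey (2010), and we claim no novelty for it. In $\mathbb{R}^d$, each step along this sequence costs $d-1$ units of margin. Comparing (a) with (b) shows that the freedom to choose the proposal is worth exactly one unit. It is gained by placing the proposal at a voter.

(ii) The upper bounds allow $P$ to be asymmetric and to change with $n$. Part (b) gives the largest exponential rate at which the trimmed region $\{t:D_n(t)\ge\frac12-\frac{s}{2n}\}$ can cover a given point. For angularly symmetric laws in the plane, this rate can be read from Hodges (1955).

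(iii) By monotonicity, the upper bound of Theorem 2 with $\beta=0$ also holds for fixed $s$. So for $d\ge3$, a regular electorate is far less likely to be stable than one drawn from $P_*$ whenever $j\ge1$. The critical power $\frac12-\frac1{2(d-1)}$ is the discrepancy exponent for half spaces in dimension $d-1$ (Alexander, 1990; Matoušek, 1995). Our upper bound in Theorem 2 uses the mean square method of that subject (Stolarsky, 1973; Beck, 1984).

(iv) The factor $m=d-1$ arises as follows. A hyperplane through $t$ has $m$ degrees of freedom. Rotating it about an axis turns the vote count into a walk. An event more likely than confinement to $j+1$ sites forces the count to vary by $j+1$ somewhere. We would like to hold the hyperplane at that place, rotate about another axis, and gain $j+1$ again.

The obstacle is that, conditionally on a rare event, a later rotation may cancel an earlier gain. We remove it by revealing a small random part of the data, after which the points met during the rotations split into nearly independent classes. Each gain can be found inside one class, which later rotations never touch. The revealing step adapts the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). We also pass to a spread restriction of an event, a device used by Alweiss, Lovett, Wu and Zhang (2021) and Kupavskii and Zakharov (2024).

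## 4 PROOFS

Four lemmas lead to Proposition 1. Throughout them, $m,j,p,w,\rho$ are as in that proposition.

**1 LEMMA.** Let $\sigma_1,\dots,\sigma_l\in\{-1,1\}$, let each of $J_1,\dots,J_l$ consist of $j+1$ consecutive integers, and let $z,\tilde z$ be integers. Put $Z_r=z+\sum_{i\le r}\sigma_i\omega_i$. Then

$$\mu_p\{Z_r\in J_r\text{ for }1\le r\le l,\ Z_l=\tilde z\}\le\rho^l.$$

PROOF OF LEMMA 1: The adjacency matrix of a path with $j+1$ vertices has largest eigenvalue $2c_j$. So if $f$ is supported on $j+1$ consecutive integers,

$$\sum_x\big[(1-p)f(x)+pf(x\pm1)\big]^2\le\big[(1-p)^2+p^2+2p(1-p)c_j\big]\|f\|_2^2=\rho^2\|f\|_2^2 .$$

Let $f_r(x)$ be the probability that $Z_r=x$ and the first $r$ constraints hold. Then $\|f_0\|_2=1$ and $\|f_r\|_2\le\rho\|f_{r-1}\|_2$. Hence $f_l(\tilde z)\le\rho^l$. ∎

Write $\omega_C$ for the restriction of $\omega$ to a finite set $C$. A law $Q$ is *$r$-spread on $C$* if

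$$Q\{\omega_C=a\}\le r^{-|C|}\mu_p\{\omega_C=a\}\quad\text{for all }a .$$

**2 LEMMA.** Given $0<\tilde r<r\le1$ and $T\ge1$, there is a constant $B=B(p,r,\tilde r,T)$ with the following property. Suppose that a law $Q$ on finitely or countably many binary coordinates satisfies

$$Q\{\omega_C=a\}\le e^{h}r^{-|C|}\mu_p\{\omega_C=a\}$$

for all finite $C$ and all $a$. Then there is a set of at most $Bh$ coordinates such that $Q$ is $\tilde r$-spread on every set of size at most $T$ that avoids it.

PROOF OF LEMMA 2: Let $C_1,\dots,C_k$ be disjoint sets of size at most $T$, and let $E_i=\{\omega_{C_i}=a_i\}$ violate the $\tilde r$-spread inequality. Put $q_i=Q(E_i)$ and $\kappa=\tilde r/r<1$. Then $q_i\ge p^T$ and $r^{-|C_i|}\mu_p(E_i)\le\kappa q_i$. Choose $z>0$ with $\log(1+z)>\kappa z$. By Jensen's inequality,

$$(1+z)^{\sum q_i}\le \mathbb{E}_Q\prod_i(1+z1_{E_i})=\sum_{I}z^{|I|}Q\Big(\bigcap_{i\in I}E_i\Big)\le e^h\prod_i(1+\kappa zq_i).$$

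Thus $kp^T[\log(1+z)-\kappa z]\le h$. The union of a maximal such family of sets is the required exceptional set. ∎

**3 LEMMA.** Let $\omega$ have any law $Q$ on $\{0,1\}^N$, and fix $0<\delta\le1/4$, $T\ge1$ and $\eta>0$. Independently of $\omega$, draw $\lambda$ uniformly from $[\delta,2\delta]$ and put each index in $A$ independently with probability $\lambda$. There is a nonrandom graph $\Gamma$ on $\{1,\dots,N\}$, with degrees at most $D=D(\delta,T,\eta)$, such that for every set $\Lambda$ of size at most $T$,

$$\mathbb{E}\,\Big\|Q(\omega_\Lambda\in\cdot\mid\omega_A)-\bigotimes_KQ(\omega_K\in\cdot\mid\omega_A)\Big\|_{TV}\le\eta .$$

The product is over the components $K$ of the subgraph induced on $\Lambda$.

PROOF OF LEMMA 3: For $x\ne y$, let $\iota(x,y)$ be the average over $A$ of the conditional mutual information $I(\omega_x;\omega_y\mid\omega_A)$. Let $h_x(\lambda)$ be the average, at a fixed $\lambda$, of the conditional entropy of $\omega_x$ given $\omega_{A\setminus\{x\}}$. Differentiating in each inclusion probability gives

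$$-h_x'(\lambda)=\sum_{y\ne x}\mathbb{E}_\lambda I(\omega_x;\omega_y\mid\omega_{A\setminus\{x,y\}})\ge\sum_{y\ne x}\mathbb{E}_\lambda I(\omega_x;\omega_y\mid\omega_A).$$

Since $0\le h_x\le\log2$, integration yields $\sum_y\iota(x,y)\le1/\delta$. Join $x$ and $y$ when $\iota(x,y)\ge\eta^2\delta^T/T^2$. The degrees are then bounded as claimed.

Let $|C|\le T$. Given $\lambda$, the law of $A\cup C$ is that of $A$ conditioned on $A\supset C$, an event of probability at least $\delta^T$. Hence, for nonadjacent $x$ and $y$,

$$\mathbb{E}\,I(\omega_x;\omega_y\mid\omega_{A\cup C})\le\delta^{-T}\iota(x,y)\le\eta^2/T^2.\tag{2}$$

List the components as $K_1,K_2,\dots$. The expected relative entropy between the two laws in the lemma is

$$\sum_i\mathbb{E}\,I(\omega_{K_i};\omega_{K_1\cup\dots\cup K_{i-1}}\mid\omega_A).$$

The chain rule expands this into at most $T^2$ terms of the form (2). The inequalities of Pinsker and Jensen finish the proof. ∎

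The next lemma concerns an idealized version of the successive rotations. Let $\mathcal T$ be the set of sequences $\tau=(\tau_1,\dots,\tau_k)$ of nonnegative integers with $1\le k\le m$. A *system* consists of:

- a countable set $\Lambda$, partitioned into classes, and a law $Q$ on $\{0,1\}^\Lambda$;
- for each $\tau\in\mathcal T$, an element $y(\tau)\in\Lambda$, an integer $\gamma_\tau$, and a coefficient $\sigma(\tau)\in\{-1,0,1\}$ that is nonzero when the last entry of $\tau$ is positive.

Define

$$\Delta_\tau=\sum_{l=1}^k\sum_{r=0}^{\tau_l}\sigma(\tau_1,\dots,\tau_{l-1},r)\,\omega_{y(\tau_1,\dots,\tau_{l-1},r)}.\tag{3}$$

**4 LEMMA.** No system has all of the following properties.

(A) For each $\tau$ of length less than $m$, possibly empty, the elements $y(\tau,0),y(\tau,1),\dots$ are distinct.

(B) If $\tau\in\mathcal T$ is a proper initial segment of $\tilde\tau$, then $y(\tau)$ and $y(\tilde\tau)$ lie in different classes.

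(C) The restrictions of $\omega$ to the classes are independent under $Q$.

(D) For some $\rho_2\in(\rho,1]$, the law $Q$ is $\rho_2$-spread on every finite set.

(E) $Q(E_0\cup\dots\cup E_w)=1$, where $E_v=\{0\le v+\Delta_\tau-\gamma_\tau\le w\text{ for all }\tau\}$.

PROOF OF LEMMA 4: Suppose that such a system exists. Choose $\rho_3\in(\rho,\rho_2)$ and an integer $L$ with $(\rho/\rho_3)^L<16^{-w}/2$. Put $\alpha=1/(4L)$ and $\epsilon=\alpha^m/(2w+1)$.

Let $\tilde Q$ be $Q$ conditioned on any assignment of finitely many coordinates that has positive probability. We shall show that

$$\tilde Q(E_v)\le1-\epsilon\quad\text{for every }v.\tag{4}$$

Since $\epsilon$ does not depend on the assignment, Lévy's zero-one law then gives $Q(E_v)=0$ for every $v$, contradicting (E).

The classes remain independent under $\tilde Q$. As $\tilde Q$ is at most a constant multiple of $Q$, Lemma 2 shows that it is $\rho_3$-spread on all sets of size at most $L$ that avoid some finite exceptional set.

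Write $\Delta_\tau=\sum_K\Delta^K_\tau$, where $\Delta_\tau^K$ collects the terms of (3) from the class $K$. Call the difference between the largest and smallest possible values of a variable its *span*. By (E), $\Delta_\tau$ has span at most $2w$. Spans of independent variables add, so the spans of the $\Delta_\tau^K$ total at most $2w$. In particular, the vector $(\Delta^K_\tau)_K$ takes at most $4^w$ values.

Call $\tau$ *wide* if, with $K$ the class of $y(\tau)$, there is an integer $z$ such that

$$\tilde Q\{\Delta_\tau^K\le z\}\ge\alpha\quad\text{and}\quad\tilde Q\{\Delta_\tau^K\ge z+j+1\}\ge\alpha .$$

If $\tau$ is not wide, take the least $z$ satisfying the first inequality. Then $\Delta_\tau^K\in[z,z+j]$ with probability greater than $1-2\alpha$.

We claim that every $\tau$ of length less than $m$, possibly empty, has a wide extension $(\tau,r)$. By (A), choose $r_0\ge0$ such that the $L$ elements of

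$$W=\{y(\tau,r):r_0<r\le r_0+L\}$$

avoid the exceptional set. Suppose that none of the corresponding extensions is wide. With probability greater than $1/2$, all $L$ of the resulting interval constraints hold. Prescribe also the vectors $(\Delta^K_{(\tau,r_0)})_K$ and $(\Delta^K_{(\tau,r_0+L)})_K$. For a suitable choice of their values, the probability still exceeds $16^{-w}/2$.

This event is contained in the following event $G$, which depends only on $\omega_W$. For each class $K$, the walk that begins at the prescribed initial value and takes the steps belonging to $K\cap W$ obeys its interval constraints and ends at the prescribed final value. Lemma 1, applied to each class, gives $\mu_p(G)\le\rho^L$. Therefore $\tilde Q(G)\le(\rho/\rho_3)^L<16^{-w}/2$. This contradiction proves the claim.

There is thus a $\tau$ of length $m$ whose initial segments $\tau^1,\dots,\tau^m$ are all wide. Let $K_l$ be the class of $y(\tau^l)$. By (B), these classes are distinct and $\Delta_\tau^{K_l}=\Delta_{\tau^l}^{K_l}$. The total contribution of the other classes takes some value with probability at least $1/(2w+1)$. By independence, there is an integer $z$ with

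$$\tilde Q\{\Delta_\tau\le z\}\ge\epsilon,\qquad\tilde Q\{\Delta_\tau\ge z+m(j+1)\}\ge\epsilon .$$

Since $m(j+1)=w+1$, each $E_v$ is disjoint from one of these two events. This proves (4). ∎

PROOF OF PROPOSITION 1: Suppose that there are counterexamples for arbitrarily large $N$. Then $\rho_0<1$. Fix $\rho<\rho_2<\rho_1<\rho_0$. We construct a system forbidden by Lemma 4.

*Step 1: a spread law.* Choose a set $U$ and an assignment $a$ that maximize

$$\rho_1^{|U|-N}\mu_p(\mathcal F\mid\omega_U=a).$$

The maximum lies between $(\rho_0/\rho_1)^N$ and $\rho_1^{|U|-N}$, so $N-|U|\to\infty$. Delete the vectors indexed by $U$, replace $\mathcal F$ by its section at $a$, and write $N$ again for the number of vectors. Condition (1) persists. By maximality and Bayes' rule, $Q=\mu_p(\cdot\mid\mathcal F)$ is $\rho_1$-spread on every set.

*Step 2: rotations.* A *state* is a list $(b_1,\dots,b_m,u)$ of $m$ distinct indices and a unit vector $u$ orthogonal to $x_{b_1},\dots,x_{b_m}$. Fix $k$. The unit vectors orthogonal to all $x_{b_l}$ with $l\ne k$ form a circle. Give it an orientation that depends only on $k$ and $(b_l)_{l\ne k}$. Each of the other $N-m+1$ vectors is orthogonal to two antipodal points of this circle, and all these points are distinct by general position.

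A *move of type $k$* advances $u$ to the next such point and replaces $b_k$ by the corresponding index. Each type of move is a permutation of the set of states.

Fix an initial state. For $\tau=(\tau_1,\dots,\tau_k)$, make $\tau_1$ moves of type 1, then $\tau_2$ moves of type 2, and so on. Call the result the state $\tau$. Let $u(\tau)$ be its unit vector and $y(\tau)$ its $k$th index. Its first $k$ indices are then $y(\tau_1),y(\tau_1,\tau_2),\dots,y(\tau)$.

Let $H(\tau)$ consist of the $i$ with $u(\tau)'x_i>0$, together with those $y=y(\tau_1,\dots,\tau_l)$, $l\le k$, for which $u'x_y$ becomes positive as the rotation of type $l$ passes the state $(\tau_1,\dots,\tau_l)$. For the empty sequence use the initial state, with no added indices. Each $H(\tau)$ is a half space set, because the $m$ vectors orthogonal to $u(\tau)$ are linearly independent and a perturbation can give them any signs.

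The set $H(\tau,0)$ is either $H(\tau)$ or $H(\tau)\cup\{y(\tau,0)\}$. For $r\ge1$, the sets $H(\tau,r)$ and $H(\tau,r-1)$ differ exactly in $y(\tau,r)$. Consequently

$$\Delta_\tau=\omega(H(\tau))-\omega(H(\emptyset))$$

has the form (3). Set

$$\gamma_\tau=\min_{\mathcal F}\omega(H(\tau))-\min_{\mathcal F}\omega(H(\emptyset)).$$

By (1), each $\omega\in\mathcal F$ belongs to $E_v$ for $v=\omega(H(\emptyset))-\min_{\mathcal F}\omega(H(\emptyset))\in\{0,\dots,w\}$. It follows also that $|\gamma_\tau|\le w+\sum_l(\tau_l+1)$.

*Step 3: a finite approximation.* Fix $R\ge1$. Let $\mathcal T_R$ consist of the sequences in $\mathcal T$ with entries at most $R$. Put $T=|\mathcal T_R|$ and $\Lambda=\{y(\tau):\tau\in\mathcal T_R\}$. Property (A) holds on $\mathcal T_R$ once $N\ge R+m$.

Apply Lemma 3 with $\eta=1/(4R)$ and a value of $\delta$ to be chosen below. Take as classes the components of the subgraph of $\Gamma$ induced on $\Lambda$. Choose the initial state uniformly, independently of $(A,\omega)$. Because moves are permutations, every state $\tau$ is uniform. Thus each $y(\tau)$ is a uniform index, and each pair appearing in (B) is a uniform pair of distinct indices.

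Indices in one class are within distance $T$ in $\Gamma$. So (B) fails on $\mathcal T_R$ with probability at most $T^2(D+1)^T/(N-1)$, which tends to zero as $N\to\infty$.

Let $Q^*=Q(\cdot\mid\omega_A)$. By Markov's inequality, with probability at least $3/4$ the $Q^*$ law of $\omega_\Lambda$ is within $1/R$, in total variation, of a law with independent classes.

With probability tending to one, $|A|\le3\delta N$ and the $Q$ probability of the observed $\omega_A$ is at least $e^{-\delta N}$ times its $\mu_p$ probability. In that case, for all $C$ disjoint from $A$,

$$Q^*\{\omega_C=a\}\le e^{\delta N}\rho_1^{-3\delta N}\rho_1^{-|C|}\mu_p\{\omega_C=a\}.$$

By Lemma 2, $Q^*$ is then $\rho_2$-spread on every set of size at most $T$ that avoids an exceptional set of at most $B_1\delta N$ indices, which we take to include $A$. The constant $B_1$ depends only on $p,\rho_1,\rho_2,T$. Choose $\delta$ so that $TB_1\delta\le1/4$. Then $\Lambda$ meets the exceptional set with probability at most $1/4$.

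For large $N$, some outcome therefore satisfies all these requirements. As $Q^*$ is supported on $\mathcal F$, this outcome gives (A), (B), (D) and (E) on $\mathcal T_R$, and gives (C) up to an error $1/R$.

*Step 4: the limit.* For each $R$, record the coincidences among the $y(\tau)$, their classes, the numbers $\sigma(\tau)$ and $\gamma_\tau$, and the $Q^*$ law of $(\omega_{y(\tau)})_{\tau\in\mathcal T_R}$. On a fixed finite part of $\mathcal T$, the law ranges over a compact set and the other data have finitely many possible values. Along a diagonal subsequence, the laws converge and the other data stabilize on every finite part.

The limit defines a system, whose elements are the sequences in $\mathcal T$ modulo coincidence. Properties (A)–(D) are closed conditions on finite parts, so they hold in the limit. Almost surely, each finite part admits a value $v\in\{0,\dots,w\}$ satisfying its constraints in (E). As there are finitely many values, one of them works for all finite parts. So (E) holds too, contradicting Lemma 4. ∎

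To handle the minimum over $t$ we use a short list of proposals. A *pattern* is a list of $d$ sets, each of $d$ indices. Its *candidate* is the common point of the $d$ hyperplanes spanned by the corresponding observations, when that point exists and is unique.

**5 LEMMA.** If $P$ is diffuse and $n\ge2d+1$, then almost surely some candidate minimizes $O_n$.

PROOF OF LEMMA 5: Let $k=\min_tO_n(t)$, so that $d\le(n-1)/2\le k\le n-1$. By separation, $O_n(t)\le k$ exactly when $t$ lies in the convex hull of every $k+1$ observations. These hulls are full-dimensional polytopes whose facets lie in hyperplanes spanned by observations. Any vertex of their intersection is a candidate. ∎

PROOF OF THEOREM 1: Put $m=d-1$.

*Upper bounds.* Consider (a), where $s+1\le w=m(j+1)-1$. Fix $0<a\le1$ and $0<p\le1/2$. Draw $N=\lceil n/(pa)\rceil$ points from $P$, and select among them with an independent $\omega$ of law $\mu_p$. Given that exactly $n$ are selected, they form a sample from $P$.

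Fix a pattern among the $N$ indices, with candidate $t$ and index set $J$, where $|J|\le d^2$. The observations outside $J$ are independent of $t$. Since $P$ is diffuse, the vectors $X_i-t$, $i\notin J$, are almost surely in general position.

Fix the observations and $\omega_J$. Let $\mathcal F$ consist of the assignments outside $J$ for which $n$ points are selected in all and their opposition to $t$ is at most $(n+s)/2$. At most one observation equals $t$. So if $u$ is orthogonal to no nonzero $X_i-t$, the number of selected points with $u'(X_i-t)>0$ lies in

$$[(n-s)/2-1,\ (n+s)/2].$$

Every half space set arises from such a $u$, and the contribution of $J$ is fixed. Thus $\mathcal F$ satisfies (1).

Apply Proposition 1 with $\rho_0=\exp[-p(1-p)(1-c_j)]$, which exceeds $\rho$. Sum over patterns and over $\omega_J$, and use Lemma 5. For large $n$, uniformly in $P$,

$$\binom Nnp^n(1-p)^{N-n}\,\mathbb{P}\{S_n\le s\}\le(2N)^{d^2}\rho_0^{N-d^2}.$$

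Since $\binom Nn\ge(N-n)^n/n!$, Stirling's formula gives

$$\limsup_n\frac1n\log\sup_P\mathbb{P}\{S_n\le s\}\le-\frac{(1-p)(1-c_j)}a-\log\Big(\frac1a-p\Big)-1-\frac{\log(1-p)}{pa}.$$

As $p\to0$, the right side tends to $c_j/a+\log a-1$. Take $a=c_j$ if $j\ge1$, and let $a\to0$ if $j=0$. This proves the upper bound in (a).

For (b), use $t=0$ and $J=\emptyset$. Almost surely no observation equals $t$, so the interval has length $s$ in place of $s+1$.

*Lower bounds.* We may assume $j\ge1$. Consider (b), so that $mj\le s$. Sample from $P_*$ and number the points in increasing order of $\theta_i$. The signs $\varepsilon_i$ of the $\lambda_i$ are independent fair signs, independent of all the $|\lambda_i|$ and $\theta_i$.

By Vandermonde's formula, any $d$ of the vectors $z_i=\varepsilon_iX_i$, taken in order, have positive determinant. By Cramer's rule, any $d+1$ of them satisfy a linear relation with alternating signs. So for $u$ orthogonal to no $z_i$, the sequence $u'z_i$ changes sign at most $m$ times.

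Put $W_r=\varepsilon_1+\dots+\varepsilon_r$ and $V_r=W_r-j/2$, with $W_0=0$. For each such $u$ there are $0\le r_1\le\dots\le r_m\le n$ with

$$\pm\sum_i\operatorname{sign}(u'X_i)=2\sum_{l=1}^m(-1)^{l-1}V_{r_l}-V_0+(-1)^mV_n.\tag{5}$$

Suppose that $0\le W_r\le j$ for all $r$. Suppose also that $W_n=z$, where $z\equiv n\pmod2$ is taken from $\{0,1\}$ if $m$ is even and from $\{j-1,j\}$ if $m$ is odd. Then (5) is at most $mj+1\le s+1$ in absolute value, and hence at most $s$ by parity. A small perturbation of $u$ cannot decrease the count in an open half space, so $S_n(0)\le s$.

With $\phi=\pi/(j+2)$, this event for the walk has probability

$$\frac2{j+2}\sum_{k=1}^{j+1}\sin(k\phi)\sin(k(z+1)\phi)\cos^n(k\phi).$$

The terms $k=1$ and $k=j+1$ are equal and positive, and they dominate the rest. The probability is therefore at least a positive constant times $c_j^n$ for large $n$. This proves (b).

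For (a), apply the same construction to the first $n-1$ observations, with $s+1$ in place of $s$, and take $t=X_n$. With probability tending to one, all their $|\lambda_i|$ and all gaps between their $\theta_i$ exceed $n^{-3}$. Their determinants then exceed $n^{-3d^2}$ in absolute value. If also $|\lambda_n|\le n^{-3d^2-1}$, replacing each $X_i$ by $X_i-t$ changes no determinant sign for large $n$. The preceding argument then gives $O_n(t)\le(n-1+s+1)/2$. The extra conditions are independent of the signs and cost only a power of $n$ in probability. This proves (a). ∎

PROOF OF THEOREM 2: Put $m=d-1$ and $s=s_n$, and fix a small $\eta>0$. The letter $C$ denotes constants that do not depend on $n$.

*Upper bound.* Fix a pattern with candidate $t$ and index set $J$, and suppose that $S_n(t)\le s$. For $i\notin J$ put $e_i=(X_i-t)/|X_i-t|$. Then $|\sum_{i\notin J}\operatorname{sign}(u'e_i)|\le s+d^2$ for almost every $u$. Averaging the square over the unit sphere gives

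$$(s+d^2)^2\ge\frac2\pi\sum_{i,l}\arcsin(e_i'e_l)=\sum_{k\ge0}a_kG_k,\qquad G_k=\sum_{i,l}(e_i'e_l)^{2k+1}.$$

The Taylor coefficients $a_k$ are positive and of order $k^{-3/2}$. Each $G_k$ is nonnegative, being the squared norm of $\sum_ie_i^{\otimes(2k+1)}$. The same is true when both indices are restricted to any one subset.

Let $k_0=\lceil n^{2(1-2\beta-\eta)}\rceil$. For some $k\ge k_0$,

$$G_k\le Ck_0^{1/2}(s+d^2)^2=n^{1-\eta+o(1)}.$$

Join $i$ and $l$ when the lines spanned by $e_i$ and $e_l$ make an angle at most $r=k_0^{-1/2}\log n$. For distinct indices that are not joined, $|e_i'e_l|^{2k+1}\le\exp(-\log^2n)$. The nonisolated indices contribute a nonnegative amount to $G_k$ among themselves. So the number of isolated indices is at most $G_k+o(1)=o(n)$.

Two-color a spanning forest of the nonisolated indices and take the larger color class. This gives a set $I$, disjoint from $J$, of at least $n/2-o(n)$ indices, each joined to an index outside $I$.

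Fix $I$ and condition on the observations outside it. Suppose that $|t|\le n^\eta$. Within the ball $\{|x|\le n^\eta\}$, a double cone with apex $t$ and angle $r$ has volume at most $Cn^{\eta d}r^m$. The moment assumption gives $\mathbb{P}\{|X_i|>n^\eta\}\le n^{-d}$ for large $n$. So each $i\in I$, independently, is joined to an outside index with probability at most

$$q_n=Cn^{1+\eta d}r^m .$$

For small $\eta$ we have $n^{-d}\le q_n\to0$.

If instead $|t|>n^\eta$, that ball lies in an open half space with $t$ on its boundary. At least $(n-s)/2$ observations must then lie outside the ball, and each does so with probability at most $q_n$. Summing over subsets and patterns, and using Lemma 5,

$$\mathbb{P}\{S_n\le s\}\le n^{d^2}2^{n+1}q_n^{\,n/2-o(n)}.$$

Since $\log q_n/\log n\to1+\eta d-m(1-2\beta-\eta)$, letting $\eta\to0$ proves the upper bound.

*Lower bound.* By affine invariance, assume that the density is bounded away from zero on the unit ball. Let $h=\lfloor n/2\rfloor$ and $r=n^{2\beta-1-\eta}$, taking $\eta<2\beta$ if $\beta>0$.

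Define a law $\mathbb{Q}$ for the sample as follows. Draw independent pairs $(Y_i,Z_i)$, $i\le h$, with $Y_i$ uniform in the ball and $Z_i$ uniform in the part of the ball within angle $r$ of $-Y_i$. List the $Y_i$, then the $Z_i$ in uniformly random order, and add an independent uniform point if $n$ is odd.

For fixed $u$, the variables

$$\xi_i=1\{u'Y_i>0\}+1\{u'Z_i>0\}-1$$

are independent and centered, and each is nonzero with probability at most $Cr$. For a sum over any fixed set of pairs and any $b>0$,

$$\mathbb{Q}\Big\{\sum\xi_i\ge x\Big\}\le\exp[-bx+Cnr(\cosh b-1)].$$

Take $x=s/2-2m-1$. Use $b=\eta\log n$ if $\beta=0$, and $b=n^{\eta/2-\beta}$ otherwise. In both cases the bound tends to zero faster than any power of $n$.

The opposition to the origin exceeds by at most $m$ the largest count in an open half space whose boundary contains the origin and $m$ observations. There are at most $2n^m$ such half spaces. For each, condition on the pairs containing those $m$ observations and on the unpaired point, and apply the last bound to the remaining pairs. It follows that $\mathbb{Q}\{S_n(0)\le s\}\to1$.

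For an integer $L$, the probability that some cone of angle $r$ with apex at the origin contains more than $L$ of the $-Y_i$ is at most $n(Cnr^m)^L$. Since $nr^m$ is a negative power of $n$, this tends to zero for a large fixed $L$. Outside that event, at most $L^h$ pairings are compatible with the listed sample. There the density of $\mathbb{Q}$ with respect to $P^n$ is at most $C^nr^{-mh}L^h/h!$. Therefore

$$\mathbb{P}\{S_n\le s\}\ge e^{-O(n)}\,h!\,r^{mh}=\exp\Big\{-\tfrac12\big[m(1-2\beta+\eta)-1+o(1)\big]n\log n\Big\}.$$

Letting $\eta\to0$ completes the proof. ∎

REMARK. The proof of Proposition 1 uses compactness. It gives no explicit bound on the error in Theorem 1, and it requires $d$ and $s$ to be fixed. For large $s$, the exponent $-\log c_j$ is asymptotic to $\pi^2(d-1)^2/(2s^2)$. This suggests a corresponding small-ball bound for the max–min of the Gaussian process in Nolan (1999), but we have not proved one.
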